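# When Does Partial Momentum Accelerate? Tight Rates for Gradient Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory-efficient optimizer FRUGAL keeps state on a fraction $\rho$ of the directions, takes state-free steps on the others, and changes the split every $T$ steps. Its convergence guarantee is at best that of plain SGD. We ask when it is provably faster. For every strongly convex quadratic and every distribution of subspaces, we determine the rate of FRUGAL(SGDM, SGD) up to absolute constants, for standard step sizes and rounds no shorter than the momentum horizon. With random subspaces, the tuned complexity is governed by the geometric mean of the condition number $\kappa$ and a condition number of the tail of the spectrum. In high dimension, if a fraction $\theta$ of the Hessian eigenvalues equal $L$ and the rest equal $L/\kappa$, the complexity is $\kappa^{1/2}$, $\kappa^{3/4}$ or $\kappa$ according as $\rho>\theta$, $\rho=\theta$ or $\rho<\theta$. At the threshold, either half of the method needs order $\kappa$ steps on its own, and we prove that this gain of $\kappa^{1/4}$ is the largest possible. With Nesterov momentum, the accelerated upper bound extends beyond quadratics and to block projections.

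## 1 Introduction

The optimizer state of a large model can occupy more memory than its weights. GaLore (Zhao et al., 2024) and BAdam (Luo et al., 2024) keep state only on a periodically replaced subspace and freeze all other directions. Zmushko et al. (2025) proposed FRUGAL, which moves these other directions with a method that needs no state. The two subspaces are called **state-full** and **state-free**, and the relative dimension $\rho$ of the first is the **density**.

Zmushko et al. analyze the case of SGD with momentum (SGDM) on the first subspace and SGD on the second. Their nonconvex bound is never better than that of SGD, so it gives no reason to store any state. The classical reason to store momentum is acceleration, which reduces the complexity on quadratics from $\kappa$ to $\sqrt\kappa$. We therefore ask: *how much acceleration survives gradient splitting, and how much of it is due to the state-free step?*

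The usual analysis of momentum treats each eigenvector of the Hessian separately. It does not apply here, because the projection does not commute with the Hessian and the two optimizers interact at every step.

**Contributions.**

- We prove matching upper and lower bounds on the rate for each quadratic and each distribution of projections (Theorem 4.2).
- For random subspaces, we bound the tuned complexity from both sides in terms of the spectrum. For power-law spectra with exponent above one, any constant density gives the full $\sqrt\kappa$ rate (Theorem 4.3).
- We find a phase transition in the density with critical exponent $3/4$. We also determine the largest gain of FRUGAL over freezing the state-free subspace (Theorems 4.4 and 4.5).
- We extend the upper bound to smooth strongly convex functions and to block projections (Theorem 4.6). We show that SVD-based selection does not remove the worst case (Proposition 4.7).

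> **Algorithm 1.** FRUGAL(SGDM, SGD)
>
> **Input:** $x^0$, momentum $\beta\in[0,1)$, step sizes $h,\alpha\ge0$, round length $T$.
>
> **For** $n=1,2,\dots$
> 1. Draw an orthogonal projection $P$. Set $Q=I-P$, $m=0$ and $x=x^{n-1}$.
> 2. Repeat $T$ times: obtain a stochastic gradient $\tilde g$ at $x$, then set $m\leftarrow\beta m+P\tilde g$ and $x\leftarrow x-hm-\alpha Q\tilde g$.
> 3. Set $x^n=x$.

As in the implementation of Zmushko et al., the state is reset at each refresh and the two subspaces may have different learning rates. The common learning rate in their theorem corresponds to $h=(1-\beta)\alpha$. Setting $\alpha=0$ gives the **frozen** method, which is the momentum analogue of BAdam.

## 2 Related work

**Memory-efficient subspace optimization.** He et al. (2024) and Robert et al. (2025) prove convergence for variants of GaLore. Yang et al. (2026) combine subspace momentum with a residual correction, and Bui and Ta (2026) adjust $\rho$ and $T$ during training. Jin et al. (2026) survey the area. We know of no accelerated rate or instance-wise lower bound for gradient splitting.

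**Sketch-and-project.** The closest results concern exact minimization over a random subspace. Gower and Richtárik (2015) express its rate as the least eigenvalue of an expected projection. Dereziński and Rebrova (2024) bound that eigenvalue using the tail of the spectrum, and Dereziński et al. (2025) study regularized projections. Our rate reduces to that of Gower and Richtárik when $\alpha=0$ and $T\to\infty$.

Combining these works with an accelerated inner solver already suggests the form of the upper bound in Theorem 4.3. They do not treat two coupled optimizers, or lower bounds over all tunings of the inner method. Their accelerated variants, like that of Omiya et al. (2026), store full-dimensional auxiliary vectors.

**Acceleration.** Varying the step size accelerates gradient descent without any state, to $\sqrt\kappa$ on quadratics (Young, 1953) and to about $\kappa^{0.786}$ in general (Altschuler and Parrilo, 2025). We keep the steps constant, as in the theorem of Zmushko et al. Heavy-ball momentum does not accelerate on general strongly convex functions (Goujaud et al., 2025), which is why Theorem 4.6 uses Nesterov momentum.

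## 3 Motivation

This section is heuristic. Under a constant gradient $g$, one round moves the iterate by roughly $-Ag$, where

$$A=T(\tau hP+\alpha Q),\qquad \tau=\min\{T,\,1/(1-\beta)\}.\tag{1}$$

A Hessian $H$ limits this motion, so we expect a round to act like the proximal step $-(H+A^{-1})^{-1}g$. Two effects could spoil this guess. Momentum can overshoot just before it is reset, and it also drags the state-free variables along. Theorem 4.2 shows that both effects cost only constant factors.

The guess predicts a threshold. The matrix $A$ can grow like $T^2$ on the range of $P$, but only like $T$ on its complement. A long step must therefore lie almost entirely in the range of $P$, and it must also avoid the sharp directions. A generic subspace of dimension $r$ contains a nonzero vector orthogonal to $k$ sharp directions exactly when $r>k$.

## 4 Theoretical Results

### 4.1 Notation and Preliminaries

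We write $\|z\|_H^2=z^\top Hz$ and $e(x)=f(x)-f^*$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

**Assumption 4.1.**

1. **Objective:** $e(x)=\frac12\|x-x^*\|_H^2$, where $H$ has eigenvalues $L=\lambda_1\ge\dots\ge\lambda_d=\mu>0$. We put $\kappa=L/\mu$.
2. **Projections:** Each $P$ is drawn from a fixed distribution, independently of the past.
3. **Noise:** Given the past and the current $P$, the gradient $\tilde g$ is unbiased and has variance at most $\sigma^2$.
4. **Step sizes:** For some $\eta\le1$, the matrix $S=hP+\alpha Q$ satisfies $S^{1/2}HS^{1/2}\preceq\eta I$ almost surely. It suffices that $h,\alpha\le\eta/L$.

For $A\succeq0$, let $R(A)=A^{1/2}(I+A^{1/2}HA^{1/2})^{-1}A^{1/2}$. This equals $(H+A^{-1})^{-1}$ when $A$ is invertible. Completing the square gives

$$g^\top R(A)g=\max_{z\in\operatorname{range}A}\big\{2\langle g,z\rangle-\|z\|_H^2-\|z\|_{A^\dagger}^2\big\}=\min_p\big\{\|g-p\|_A^2+\|p\|_{H^{-1}}^2\big\}.\tag{2}$$

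Thus $R$ is monotone, $R(A)\preceq A$, and $R(cA)\preceq cR(A)$ for $c\ge1$. For a random matrix $A$, define

$$\gamma(A)=\lambda_{\min}\big(H^{1/2}\,\mathbb E[R(A)]\,H^{1/2}\big)\in[0,1].$$

### 4.2 Convergence of Algorithm 1

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $\gamma=\gamma(A)$ with $A$ as in (1).*

*(i) There is $x^0\ne x^*$ such that $\mathbb E\,e(x^n)\ge(1-17\gamma)_+^{2n}\,e(x^0)$ for all $n\ge1$.*

*(ii) If $\eta\le1/4$, $(1-\beta)T\ge1$ and $\gamma>0$, then for every $x^0$,*

$$\mathbb E\,e(x^n)\le\Big(1-\frac{\gamma}{68}\Big)^n e(x^0)+\frac{68T}{\gamma}\max\{h,\alpha\}\,\sigma^2 .$$

All proofs are in Appendix A. From now on, $\sigma=0$.

Define the **complexity** $N$ as the number of steps, in whole rounds, needed to halve the expected gap from every starting point. Under the conditions of (ii),

$$\frac{T}{68\gamma}\le N\le\frac{49T}{\gamma}.$$

The lower bound needs only Assumption 4.1.

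With the common learning rate $h=(1-\beta)\alpha$, these conditions give $A=T\alpha I$ and $N\asymp T+1/(\alpha\mu)$. For a given $\alpha$, the density, projection and momentum then affect only constants. We therefore tune the two learning rates separately.

Let $N^*$ be the infimum of $N$ over all $\beta$, all $T$ and all $h,\alpha\le1/L$. Let $N_0^*$ be the same infimum for the frozen method, and put $A_T=(T^2P+TQ)/L$. Every such tuning has $A\preceq A_T$. The tuning $h=\alpha=1/(4L)$, $\beta=1-1/T$ has $A=A_T/4$. The same reasoning applies with $\alpha=0$, so

$$N^*\asymp\min_{T\ge1}\frac{T}{\gamma(A_T)},\qquad N_0^*\asymp\min_{T\ge1}\frac{T}{\gamma(T^2P/L)}.\tag{3}$$

### 4.3 The density needed for acceleration

For projections of rank $r=\rho d$, define the tail condition number $\kappa_k$ and the function $\Phi$ by

$$\kappa_k=1+\frac1{r\mu}\sum_{j>k}\lambda_j,\qquad \Phi(k)=\min\Big\{\kappa,\ \sqrt{\kappa\,\kappa_k/\rho}\Big\}.$$

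**Theorem 4.3.** *Let $P$ be uniformly distributed among projections of rank $r$. Let $4/r\le\epsilon\le1$, and take integers $0\le k\le(1-\epsilon)r$ and $k'\ge(1+\epsilon)r$. Then*

$$\epsilon\,\Phi(k')\lesssim N^*\lesssim\Phi(k)/\epsilon .$$

*For any other distribution on rank-$r$ projections, a uniformly random eigenbasis of $H$ gives $\mathbb E[1/N^*]\lesssim1/(\epsilon\,\Phi(k'))$.*

The square-root bound is attained with $T=\lceil\sqrt{\kappa/(\rho\kappa_k)}\,\rceil$ and $\beta=1-1/T$. The last statement of the theorem covers coordinate, column and block projections.

**Power laws.** Let $\lambda_j=j^{-a}$ with $a>1$, and let $8\le r\le d/4$. Taking $k=\lfloor r/2\rfloor$ and $k'=2r$ gives, with constants depending on $a$,

$$N^*\asymp\min\{\kappa,\ \rho^{-(a+1)/2}\sqrt\kappa\}.$$

Any constant density thus attains the order of full momentum, although the subspace ignores the problem.

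**The value of alignment.** Suppose that $\rho\le1/3$ is constant and $\lambda_j\asymp\lambda$ for $r/2<j\le3r$. Random subspaces then give

$$N^*\asymp\sqrt{L/\lambda}\cdot\lambda/\mu.$$

If $P$ instead projects onto the top $r$ eigenvectors, Assumption 4.1 permits $h=1/(4L)$ and $\alpha=1/(4\lambda_{r+1})$. With $T=\lceil\sqrt{L/\lambda}\,\rceil$ and $\beta=1-1/T$, Theorem 4.2 gives

$$N\lesssim\sqrt{L/\lambda}+\lambda/\mu.$$

Alignment turns the product into a sum.

### 4.4 Advantage of the state-free update

**Theorem 4.4.** *Fix $\rho,\theta\in(0,1)$. Let $P$ be uniform of rank $\lfloor\rho d\rfloor$. Let $H$ have $\lfloor\theta d\rfloor$ eigenvalues equal to $L$ and the rest equal to $\mu$. For $d\ge d_0(\kappa,\rho,\theta)$, the complexities have the following orders, with constants depending only on $\rho$ and $\theta$.*

| | $\rho<\theta$ | $\rho=\theta$ | $\rho>\theta$ |
|---|---|---|---|
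| Gradient descent with step $1/L$ | $\kappa$ | $\kappa$ | $\kappa$ |
| Frozen method, $N_0^*$ | $\kappa$ | $\kappa$ | $\kappa^{1/2}$ |
| FRUGAL, $N^*$ | $\kappa$ | $\kappa^{3/4}$ | $\kappa^{1/2}$ |

At the threshold, neither ingredient accelerates, but their combination does. At constant density, no Hessian and no distribution that covers the space evenly gives a larger gain.

**Theorem 4.5.** *For every $H$ and every distribution with $\mathbb EP\succeq\rho I$,*

$$N^*\le N_0^*\lesssim\rho^{-1}\kappa^{1/4}N^*.$$

Theorem 4.5 lets each method choose its own round length. At a shared round length the gain can be larger. For example, take $\rho<\theta$ in Theorem 4.4. The frozen method then has $N\gtrsim T\kappa$, by (11) and (12) below. FRUGAL with $A=A_T/4\succeq TI/(4L)$ has $N\lesssim T+\kappa$.

### 4.5 Other objectives and projections

The **Nesterov variant** of Algorithm 1 replaces $hm$ in the update of $x$ by $h(P\tilde g+\beta m)$. It omits the term $\beta m$ at the last step of each round.

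**Theorem 4.6.** *Let $f$ be $\mu$-strongly convex, and suppose that for all $x,y$,*

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_H^2 .$$

*Define $\kappa$ and $\kappa_k$ using this $\mu$ and the eigenvalues of $H$. Run the Nesterov variant with $h=1/L$, any $\alpha\le1/L$, and $\beta=1-1/T$.*

*(i) Let $P$ be uniform of rank $r\ge8$, and let $k=\lfloor r/2\rfloor$. Then $T=\lceil\sqrt{\kappa/(\rho\kappa_k)}\,\rceil$ gives $N\lesssim\sqrt{\kappa\kappa_k/\rho}$.*

*(ii) Partition the coordinates into blocks, and make each block state-full independently with probability $\rho$. Let $\ell=\lceil\log_2 2\kappa\rceil$ and $k<d$. Suppose that each unit vector in the span of the top $k$ eigenvectors has squared norm at most $\rho/(2\ell)$ on every block. Then $T=\lceil\sqrt{L/\lambda_{k+1}}\,\rceil$ gives*

$$N\lesssim\frac{\ell}{\rho}\cdot\frac{\sqrt{L\lambda_{k+1}}}{\mu}.$$

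Finally, when almost all directions are sharp, adaptive selection of the subspace can fail as well.

**Proposition 4.7.** *Let $\|u\|=1$, $H=LI-(L-\mu)uu^\top$, $\kappa\ge2$ and $x^0=x^*+u$. Run Algorithm 1 with $h\le\alpha=1/(4L)$ and $(1-\beta)T\ge1$. Let the projections be chosen by any rule, subject to $\|Pu\|^2\le\rho<1$. Then $e(x^n)\le e(x^0)/2$ requires $nT\gtrsim(1-\rho)\kappa$.*

For a square matrix parameter, take $u$ proportional to a Hadamard matrix. The condition then holds for every entry mask and every one-sided projection of density at most $\rho$. This includes the SVD projection.

## 5 Conclusion

On quadratics, a round of FRUGAL(SGDM, SGD) converges at the rate of a proximal step in an explicit metric, up to absolute constants. Random subspaces accelerate once their dimension exceeds the number of sharp directions. After tuning at constant density, the state-free step contributes a further factor of at most order $\kappa^{1/4}$, and it attains this factor at the threshold.

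## References

- Altschuler, J. and Parrilo, P. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.
- Bui, Q.-H. and Ta, A. S. AdaFRUGAL: Adaptive memory-efficient training with dynamic control. arXiv:2601.11568, 2026.
- Collins, B. Product of random projections, Jacobi ensembles and universality problems arising from free probability. *Probab. Theory Relat. Fields*, 2005.
- Dereziński, M., Needell, D., Rebrova, E. and Yang, J. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.
- Dereziński, M. and Rebrova, E. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM J. Math. Data Sci.*, 2024.
- Goujaud, B., Taylor, A. and Dieuleveut, A. Provable non-accelerations of the heavy-ball method. *Math. Program.*, 2025.
- Gower, R. and Richtárik, P. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 2015.
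- Gross, D. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.
- Halko, N., Martinsson, P.-G. and Tropp, J. Finding structure with randomness. *SIAM Review*, 2011.
- He, Y. et al. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289, 2024.
- Jin, Y. et al. A primer on matrix subspace optimization. arXiv:2611.39535, 2026.
- Luo, Q., Yu, H. and Li, X. BAdam: A memory efficient full parameter optimization method for large language models. *NeurIPS*, 2024.
- Omiya, G., Poirion, P.-L. and Takeda, A. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.
- Robert, T. et al. LDAdam: Adaptive optimization from low-dimensional gradient statistics. *ICLR*, 2025.
- Wachter, K. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.*, 1980.
- Yang, S. et al. Memory-efficient subspace optimization with residual correction: From momentum SGD to Muon. arXiv:2610.19844, 2026.
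- Young, D. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 1953.
- Zhao, J. et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.
- Zmushko, P., Beznosikov, A., Takáč, M. and Horváth, S. FRUGAL: Memory-efficient optimization by reducing state overhead for scalable training. *ICML*, 2025. arXiv:2411.07837.

## A Convergence Theory

### A.1 One round

Consider a noiseless round from $x$ with a fixed projection $P$. Write its iterates as $x+S^{1/2}y_t$, and set

$$\phi(y)=f(x+S^{1/2}y)-f(x)=\langle g,y\rangle+\tfrac12\|y\|_K^2,\qquad g=S^{1/2}\nabla f(x),\quad K=S^{1/2}HS^{1/2}.$$

With $B=\beta P$ and $v_t=y_t-y_{t-1}$, the round becomes

$$v_{t+1}=Bv_t-\nabla\phi(y_t),\qquad y_0=v_0=0.\tag{4}$$

We also use (4) to define $v_{T+1}$. Introduce the matrices

$$D=I-B,\qquad M=\tfrac12(I+B),\qquad J=M-\tfrac14K,\qquad W=\tfrac1T(P/\tau+Q).$$

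Then $\frac12I\preceq M\preceq I$ and $R(A)=S^{1/2}(K+W)^{-1}S^{1/2}$. If $(1-\beta)T\ge1$, then also $D\succeq I/T$ and $W=D/T$. Finally, put

$$w_t=\tfrac12(v_t+v_{t+1}),\qquad a_t=v_t-v_{t-1},\qquad \bar y_t=y_t-\tfrac12v_t=\sum_{s<t}w_s,$$

$$\Sigma_t=\sum_{s<t}\|w_s\|_D^2,\qquad V=\sum_{t=1}^T\|v_t\|^2,\qquad \Delta=-\phi(y_T).$$

Thus $\Delta$ is the decrease of $f$ over the round. We begin with the standard energy identity for the damped leapfrog scheme.

**Lemma A.1.** *For $0\le t\le T$,*

$$\phi(\bar y_t)+\tfrac12\|v_t\|_J^2=\phi(y_t)+\tfrac12\langle v_t,v_{t+1}\rangle+\tfrac14\|v_t\|_D^2=-\Sigma_t.\tag{5}$$

*Proof.* For the first equality, expand $\phi$ at $y_t$ and use (4).

For the second, rewrite (4) as $Ma_{t+1}+Dw_t=-\nabla\phi(y_t)$. The midpoint of $\bar y_t$ and $\bar y_{t+1}$ is $y_t+a_{t+1}/4$. Hence

$$\phi(\bar y_{t+1})-\phi(\bar y_t)=-\langle Ja_{t+1}+Dw_t,w_t\rangle=\tfrac12\|v_t\|_J^2-\tfrac12\|v_{t+1}\|_J^2-\|w_t\|_D^2 .$$

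Summing over $t$ proves the claim. ∎

The next lemma shows that a round cannot do much more than a proximal step.

**Lemma A.2.** *If $\eta\le1$, the round ends at $x-G\nabla f(x)$, where $G$ is symmetric, does not depend on $x$, and satisfies $G\preceq17R(A)$.*

*Proof.* By (4), the formal series $Y(s)=\sum_ty_ts^t$ satisfies

$$\big[(1-s)(I-sB)+sK\big]Y(s)=-\frac{s}{1-s}\,g.$$

The bracket has symmetric coefficients and constant term $I$, so its inverse has symmetric coefficients. This gives the stated form with $G$ symmetric.

Let $Z=\max_{0\le t\le T}\langle -g,\bar y_t\rangle$. By (5),

$$\tfrac12\|\bar y_t\|_K^2+\tfrac12\|v_t\|_J^2+\Sigma_t\le Z .$$

Since $J\succeq I/4$, we have $\|v_t\|^2\le8Z$, and hence $\|\bar y_t\|^2\le8T^2Z$. Cauchy–Schwarz gives $\|\bar y_t\|_D^2\le T\Sigma_t$. As $W\preceq D/T+I/T^2$, these bounds imply $\|\bar y_t\|_{K+W}^2\le10Z$.

Put $b^2=g^\top(K+W)^{-1}g$. Then $Z\le b\sqrt{10Z}$, so $Z\le10b^2$. Also $K+W\preceq2I$, which gives $\|v_T/2\|_{K+W}^2\le4Z$. Therefore

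$$\nabla f(x)^\top G\nabla f(x)=-\langle g,y_T\rangle\le b(\sqrt{10}+2)\sqrt Z\le17b^2=17\,\nabla f(x)^\top R(A)\nabla f(x).\qquad∎$$

For the converse we need a summation inequality, which holds for any sequence with $y_0=v_0=0$.

**Lemma A.3.** *Let $(1-\beta)T\ge1$. Suppose that $b\in\mathbb R$ and $z\in\mathbb R^d$ satisfy*

$$jb\le V+\sum_{t<j}\langle Bv_t-v_{t+1},y_t-z\rangle\qquad\text{for } j=1,\dots,T.$$

*Then $b\le(5V+\|z\|_D^2)/T$.*

*Proof.* Write $Bv_t-v_{t+1}=-Ba_{t+1}-Dv_{t+1}$ and sum by parts. The sum in the hypothesis equals

$$\sum_{t=1}^j\|v_t\|_M^2+\tfrac12\|z\|_D^2-\tfrac12\|y_j-z\|_D^2-\langle Bv_j,y_j-z\rangle .$$

Since $D\succeq I/T$, the last two terms add up to at most $\frac T2\|v_j\|^2$. Summing over $j$ gives $\frac{T(T+1)}2b\le\frac T2(5V+\|z\|_D^2)$. ∎

The main step is to show that an overshoot at the end of a round returns at most half of the dissipated energy.

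**Proposition A.4.** *If $\eta\le1/4$ and $(1-\beta)T\ge1$, then*

$$\Sigma_T\le2\Delta,\qquad V\le\tfrac{32}5T\Delta,\qquad \Delta\ge\tfrac1{136}\nabla f(x)^\top R(A)\nabla f(x).$$

*Proof.* Let $c=\langle v_T,v_{T+1}\rangle$ and $\Sigma^+=\Sigma_T+\frac12\max\{c,0\}$. Taking differences in (4) gives, for $t\ge1$,

$$a_{t+1}=Ba_t-Kv_t,\qquad\text{that is,}\qquad M(a_{t+1}-a_t)+\tfrac12D(v_{t+1}-v_{t-1})=-Kv_t.\tag{6}$$

Take the inner product with $v_t$ and sum by parts, using $M+D/2=I$. This yields

$$\sum_{t=1}^T\|a_t\|_M^2=\sum_{t=1}^T\|v_t\|_K^2+c-\|v_T\|_M^2.\tag{7}$$

The parallelogram law and (7) give

$$T\Sigma_T\ge\sum_{t<T}\|w_t\|_M^2=\sum_{t=1}^T\|v_t\|_M^2-\tfrac14\|v_T\|_M^2-\tfrac14\sum_{t=1}^T\|v_t\|_K^2-\frac c4\ge\frac5{16}V-\frac c4 .$$

Consequently,

$$V\le\tfrac{16}5T\,\Sigma^+.\tag{8}$$

By (5), $\Delta\ge\Sigma_T+c/2$. If $c\ge0$, this says that $\Delta\ge\Sigma^+$.

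Suppose that $c<0$. By (6), the sequence $v_t$ itself follows the recursion in (4), with objective $\frac12\|\cdot\|_K^2$. The computation in Lemma A.1 therefore shows that

$$E'_t=\tfrac12\|w_{t-1}\|_K^2+\tfrac12\|a_t\|_J^2$$

is nonincreasing for $t\ge1$. Using (7), $J\preceq M$ and $c<0$, we obtain

$$TE'_{T+1}\le\sum_{t=1}^TE'_t\le\sum_{t=1}^T\|v_t\|_K^2\le V/4 .$$

Since $J\succeq\frac7{16}I$, it follows from (8) that

$$-c\le\tfrac14\|a_{T+1}\|^2\le\tfrac87E'_{T+1}\le\frac{2V}{7T}\le\Sigma^+ .$$

In both cases $\Delta\ge\Sigma^+/2$. Together with (8), this proves the first two claims.

For the third claim, (5) gives $\sum_{t<j}\phi(y_t)\ge-j\Sigma_T-V$ for $j\le T$. Convexity and (4) give $\phi(y_t)-\phi(z)\le\langle Bv_t-v_{t+1},y_t-z\rangle$. Lemma A.3 thus applies with $b=-\phi(z)-\Sigma_T$, and for every $z$,

$$-\phi(z)-\|z\|_W^2\le\Sigma_T+5V/T\le34\Delta .$$

The left side is at least $-\langle g,z\rangle-\|z\|_{K+W}^2$, whose maximum is $\frac14g^\top(K+W)^{-1}g$. ∎

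### A.2 Convergence of Algorithm 1

*Proof of Theorem 4.2.* (i) The iteration is linear, the noise is unbiased, and each projection is independent of the past. Hence

$$H^{1/2}(\mathbb Ex^n-x^*)=\big(I-H^{1/2}\,\mathbb E[G]\,H^{1/2}\big)^nH^{1/2}(x^0-x^*).$$

By Lemma A.2, the matrix in parentheses is symmetric and has an eigenvalue of at least $1-17\gamma$. Choose $H^{1/2}(x^0-x^*)$ to be a corresponding eigenvector and apply Jensen's inequality.

(ii) By Proposition A.4, a noiseless round decreases the gap in expectation by at least

$$\frac{\gamma}{136}\|\nabla f(x)\|_{H^{-1}}^2=\frac\gamma{68}e(x).$$

A gradient error $\zeta$ adds to the trajectory a solution of the recursion with $g=0$, started from $y=v=-S^{1/2}\zeta$. The energy $\frac12\|\bar y\|_K^2+\frac12\|v\|_J^2$ of this solution is initially at most $\frac12\|\zeta\|_S^2$, and it does not increase. Since $K/4\preceq J$, its endpoint satisfies

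$$\tfrac12\|y\|_K^2\le\|\bar y\|_K^2+\tfrac14\|v\|_K^2\le\|\zeta\|_S^2.$$

Given $P$, the $T$ such contributions are martingale differences, so their cross terms vanish. Thus

$$\mathbb E\,e(x^{n+1})\le(1-\gamma/68)\,\mathbb E\,e(x^n)+T\max\{h,\alpha\}\sigma^2.$$

Unrolling this recursion proves the claim. ∎

### A.3 Random subspaces

We first imitate an arbitrary displacement inside the state-full subspace. The Gaussian calculation below is as in Halko et al. (2011). The block construction adapts the golfing scheme of Gross (2011).

We use the inverse Wishart mean: an $m\times j$ standard Gaussian matrix $X$ with $m\ge j+2$ satisfies $\mathbb E(X^\top X)^{-1}=I/(m-j-1)$.

**Lemma A.5.** *For every $\delta\in\mathbb R^d$ there is a random $\xi\in\operatorname{range}P$ with*

$$\mathbb E\xi=\delta,\qquad \mathbb E\|\xi\|^2\le q\|\delta\|^2,\qquad \mathbb E\|\xi-\delta\|_H^2\le s\|\delta\|^2,$$

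*where $q$ and $s$ are as follows.*

*(a) For uniform $P$ as in Theorem 4.3, $q=4/(\epsilon\rho)$ and $s=2\mu(\kappa_k-1)/\epsilon$.*

*(b) For blocks as in Theorem 4.6(ii), $q=3\ell/\rho$ and $s=q\lambda_{k+1}$.*

*Proof.* (a) Let $P$ project onto the row space of an $r\times d$ standard Gaussian matrix $\Gamma$. Let $U$ have $k+1$ orthonormal columns whose span contains $\delta$ and the top $k$ eigenvectors. Put

$$X=\Gamma U,\qquad c=X(X^\top X)^{-1}U^\top\delta,\qquad \xi=\Gamma^\top c.$$

Given $X$, the vector $\xi-\delta$ is centered Gaussian with covariance $\|c\|^2(I-UU^\top)$. Moreover,

$$\mathbb E\|c\|^2=\frac{\|\delta\|^2}{r-k-2}\le\frac{2\|\delta\|^2}{\epsilon r}.$$

The claims follow because $\operatorname{tr}\big(H(I-UU^\top)\big)\le\sum_{j>k}\lambda_j$.

(b) Write the selected blocks as the union of $\ell$ independent selections, with projections $P_1,\dots,P_\ell$. Each has density $p=1-(1-\rho)^{1/\ell}\ge\rho/\ell$. Let $\Pi$ project onto the top $k$ eigenvectors. Define

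$$\delta_0=\delta,\qquad \zeta_i=(P_i/p-I)\delta_{i-1},\qquad \delta_i=-\Pi\zeta_i,$$

$$\xi=\sum_{i=1}^\ell P_i\delta_{i-1}/p=\delta+\sum_{i<\ell}(I-\Pi)\zeta_i+\zeta_\ell .$$

The $\zeta_i$ are martingale differences. Independence of the blocks and the hypothesis on $\Pi$ give

$$\mathbb E\|\zeta_i\|^2\le\mathbb E\|\delta_{i-1}\|^2/p,\qquad \mathbb E\|\delta_i\|^2\le\tfrac12\mathbb E\|\delta_{i-1}\|^2.$$

Hence $\mathbb E\|\xi\|^2\le(1+2/p)\|\delta\|^2$ and $\mathbb E\|\xi-\delta\|_H^2\le(2\lambda_{k+1}/p+2^{-\ell}L)\|\delta\|^2$. To finish, note that $2^{-\ell}L\le\mu\le\lambda_{k+1}$. ∎

*Proof of Theorem 4.3.* **Upper bound.** Put $\omega=s+qL/T^2$. Insert $z=\xi$ in (2), take expectations, and maximize over $\delta$. This gives $\mathbb ER(T^2P/L)\succeq(H+\omega I)^{-1}$.

Take $T=\lceil\sqrt{\kappa/(\rho\kappa_k)}\,\rceil$. Since $\rho\kappa_k\le2\kappa$, rounding changes $T$ only by a constant factor. Therefore

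$$\frac{T}{\gamma(T^2P/L)}\le T\Big(1+\frac\omega\mu\Big)\le\frac{2T\kappa_k}{\epsilon}+\frac{4\kappa}{\epsilon\rho T}\lesssim\frac1\epsilon\sqrt{\frac{\kappa\kappa_k}\rho}.\tag{9}$$

By (3), this bounds $N_0^*$ and hence $N^*$. The choice $T=1$ in (3) gives $N^*\lesssim\kappa$.

**Lower bound.** It suffices to prove the statement for a random eigenbasis, since for uniform $P$ the value of $N^*$ does not depend on the eigenbasis. We work in that basis and let $u$ be its last vector. Write $\mathbb E_P$ for the expectation with the basis held fixed. Then $\gamma(A)\le\mu\,\mathbb E_P[u^\top R(A)u]$. From $R(A)\preceq A$ we obtain

$$\gamma(A_T)\le(T+T^2X_1)/\kappa,\qquad X_1=\mathbb E_P\|Pu\|^2.\tag{10}$$

For a second bound, let $p=p(P)$ satisfy $p\perp u$ and $Pp=Pu$. The minimum formula in (2) gives, for any $A$ of the form (1),

$$\gamma(A)\le T\alpha\mu(1+X_2)+X_3,\qquad X_2=\mathbb E_P\|p\|^2,\quad X_3=\mu\,\mathbb E_P\|p\|_{H^{-1}}^2.\tag{11}$$

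To construct $p$, suppose that $k'<d$. Under the joint distribution, $P$ is uniform in these coordinates. We may therefore represent its range as the row space of a Gaussian matrix $\Gamma$.

For $1\le i\le\lfloor(d-1)/k'\rfloor$, let $p_i$ be the least-norm solution of $\Gamma p_i=\Gamma u$ supported on the indices $(i-1)k'+1,\dots,ik'$. It depends only on $P$. The inverse Wishart mean gives $\mathbb E\|p_i\|^2=r/(k'-r-1)$. Set

$$\Lambda=\sum_i\lambda_{ik'}\ge\frac1{k'}\sum_{j>k'}\lambda_j,\qquad p=\sum_i\frac{\lambda_{ik'}}{\Lambda}\,p_i .$$

The supports are disjoint, and the eigenvalues on the $i$-th support are at least $\lambda_{ik'}$. Thus

$$\mathbb EX_1=\rho,\qquad \mathbb EX_2\le\frac r{k'-r-1}\le\frac2\epsilon,\qquad \mathbb EX_3\le\frac{r\mu}{(k'-r-1)\Lambda}\le\frac3{\epsilon(\kappa_{k'}-1)}.\tag{12}$$

In particular, $Y=\min\{1,X_3\}$ satisfies $\mathbb EY\le6/(\epsilon\kappa_{k'})$. If instead $k'\ge d$, then $\kappa_{k'}=1$, and we set $X_2=0$ and $Y=1$.

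Combining (10), (11) and $\gamma\le1$ gives, for every $T$,

$$\frac{\gamma(A_T)}T\le\frac{1+X_2}\kappa+\min\Big\{\frac{TX_1}\kappa,\frac YT\Big\}\le\frac{1+X_2}\kappa+\sqrt{\frac{X_1Y}\kappa}.$$

The right side does not depend on $T$. By Cauchy–Schwarz, its mean is at most $6/(\epsilon\Phi(k'))$. Now apply (3). ∎

### A.4 The state-free update

We use the following limit law (Wachter, 1980; Collins, 2005). Let $F$ be a fixed projection and $Q$ a uniformly random one, both of rank $(1-\rho+o(1))d$. The empirical eigenvalue distribution of $FQF$ on the range of $F$ converges weakly, in probability, to

$$\nu=\frac1{1-\rho}\Big[(1-2\rho)_+\,\delta_1+\frac{\sqrt{t(t_+-t)}}{2\pi t(1-t)}\mathbf 1_{[0,t_+]}(t)\,dt\Big],\qquad t_+=4\rho(1-\rho).$$

*Proof of Theorem 4.4.* Constants in this proof may depend on $\rho$ and $\theta$. The row for gradient descent is classical. Inequality (9) with $k=0$ gives $N^*\le N_0^*\lesssim\kappa$ in all three cases.

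If $\rho>\theta$, then (9) with $k=\lfloor\theta d\rfloor$ gives $N_0^*\lesssim\sqrt\kappa$. Theorem 4.3 gives $N^*\gtrsim\sqrt\kappa$, since $\Phi\ge\sqrt\kappa$.

If $\rho<\theta$, take $k'=\lfloor(\rho+\theta)d/2\rfloor$. Then $\kappa_{k'}\gtrsim\kappa$, so $N^*\gtrsim\kappa$.

Now let $\rho=\theta$. Consider $\Omega=aP+bQ$ with $0<a\le b\le L$, and let $F$ project onto the eigenspace of $\mu$. By rotation invariance, $\mathbb E(H+\Omega)^{-1}$ acts as a scalar on each of the two eigenspaces. On the sharp one, this scalar is at least $1/(2L)$. Hence, within a factor of two,

$$\gamma(\Omega^{-1})\asymp\frac{\mu}{\operatorname{rank}F}\,\mathbb E\operatorname{tr}\big(F(H+\Omega)^{-1}\big).$$

Since $\Omega\preceq LI$, every $z$ satisfies

$$\|z\|_{H+\Omega}^2\ge\mu\|Fz\|^2+\|z-Fz\|_\Omega^2+\|z\|_\Omega^2\ge\tfrac12\|Fz\|_{\mu I+\Omega}^2 .$$

On the range of $F$, the quadratic forms of $H+\Omega$ and $\mu I+\Omega$ agree. By the maximum formula in (2), the compression of $(H+\Omega)^{-1}$ to that range therefore lies between $C^{-1}$ and $2C^{-1}$, where

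$$C=(\mu+a)I+(b-a)FQF.$$

For $t\in[0,1]$ we have $\mu+a+(b-a)t\asymp(\mu+a)+(\mu+b)t$. The density of $\nu$ has order $t^{-1/2}$ near zero, so $\int(y+t)^{-1}\nu(dt)\asymp y^{-1/2}$ for $0<y\le1$. Thus, for large $d$,

$$\gamma(\Omega^{-1})\asymp\frac{\mu}{\sqrt{(\mu+a)(\mu+b)}}.\tag{13}$$

Because $T/\gamma\ge T$, we need (13) only for the finitely many $T\le\lceil\kappa\rceil$.

Taking $a=L/T^2$ and $b=L/T$ gives

$$T/\gamma(A_T)\asymp\sqrt{T^2+\kappa+\kappa T+\kappa^2/T}.$$

The right side is always at least $\kappa^{3/4}$, and it has that order at $T=\lceil\sqrt\kappa\,\rceil$.

For the frozen method, use $T^2P/L\preceq(T^2P+Q)/L$. Then (13) with $a=L/T^2$ and $b=L$ gives $T/\gamma(T^2P/L)\gtrsim\kappa$. ∎

*Proof of Theorem 4.5.* The first inequality holds by definition. For the second, let $T_0=\lceil\sqrt\kappa\,\rceil$. Since $L/T_0^2\le\mu$, every $T\ge T_0$ satisfies

$$H+A_T^{-1}\succeq\frac{T_0}{2T}\big(H+A_{T_0}^{-1}\big).$$

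At the cost of a factor of two, we may therefore restrict the first minimum in (3) to $T\le T_0$.

Fix such a $T$. Let $T'=\lceil\sqrt T\,\rceil\le2\kappa^{1/4}$ and $A'=T'^2P/L$, so that $A_T\preceq T(A'+Q/L)$. The bound $\|Pz\|_H^2\le3\|z\|_H^2+\frac32L\|Qz\|^2$ implies

$$\|z\|_H^2+L\|Qz\|^2\ge\tfrac13\|Pz\|_H^2+\tfrac L2\|Qz\|^2 .$$

Maximizing separately over $Pz$ and $Qz$ in (2) gives $R(A'+Q/L)\preceq3R(A')+2I/L$.

Formula (2) also gives $R(A')\succeq P/(2L)$, and hence $2I/L\preceq(4/\rho)\,\mathbb ER(A')$. It follows that $\gamma(A_T)\le(7T/\rho)\,\gamma(A')$, or equivalently

$$\frac{T'}{\gamma(A')}\le\frac{7T'}\rho\cdot\frac T{\gamma(A_T)}.$$

The claim follows from (3). ∎

### A.5 Other objectives and projections

*Proof of Theorem 4.6.* Define $\phi(y)=f(x+S^{1/2}y)-f(x)$, which is convex and $1$-smooth. A round of the Nesterov variant is

$$\hat y_t=y_t+Bv_t,\qquad y_{t+1}=\hat y_t-\nabla\phi(\hat y_t),$$

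and it returns $x+S^{1/2}y_T$. Smoothness and convexity give $\phi(y_{t+1})-\phi(z)\le\frac12\|\hat y_t-z\|^2-\frac12\|y_{t+1}-z\|^2$ for every $z$. Expanding the squares,

$$\phi(y_{t+1})-\phi(z)\le\langle Bv_t-v_{t+1},y_t-z\rangle+\tfrac12\|Bv_t\|^2-\tfrac12\|v_{t+1}\|^2.\tag{14}$$

Taking $z=y_t$ shows that $\phi(y_t)+\frac12\|Bv_t\|^2$ decreases by at least $\|v_{t+1}\|^2/(2T)$ at step $t$. With $\Delta=-\phi(y_T)$, this gives $V\le2T\Delta$ and $\phi(y_t)\ge-\Delta-\frac12\|v_t\|^2$.

Now fix $z$ and sum (14) over $t<j$. The last two terms have a nonpositive sum. Lemma A.3 therefore applies with $b=-\phi(z)-\Delta$ and yields $-\phi(z)-\|z\|_W^2\le11\Delta$. In the original variables,

$$11\Delta\ge f(x)-f(x+\xi)-\frac L{T^2}\|\xi\|^2\qquad\text{for all }\xi\in\operatorname{range}P .$$

Take $\xi$ from Lemma A.5 with $\delta=c(x^*-x)$, where $c=\mu/(4(\mu+\omega))$ and $\omega=s+qL/T^2$. Since $\mathbb E\xi=\delta$, smoothness gives $\mathbb Ef(x+\xi)\le f(x+\delta)+\frac s2\|\delta\|^2$. Convexity and $\|x-x^*\|^2\le2e(x)/\mu$ then give

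$$11\,\mathbb E\Delta\ge\Big(c-\frac{2\omega c^2}\mu\Big)e(x)\ge\frac{\mu}{8(\mu+\omega)}\,e(x).$$

Thus $N\lesssim T(1+\omega/\mu)$. Part (i) follows as in (9), with $\epsilon=1/2$. In part (ii), the chosen $T$ gives $\omega\le6\ell\lambda_{k+1}/\rho$, and the bound follows. ∎

*Proof of Proposition 4.7.* Let $\delta=S^{1/2}y_T$ be the displacement in one round. By (4), $\sqrt\alpha\,QH\delta=Q(v_1-v_{T+1})$. Hence

$$(L-\mu)\langle u,\delta\rangle\,Qu=LQ\delta-QH\delta=\tfrac{\sqrt L}2\,Qy_T+2\sqrt L\,Q(v_{T+1}-v_1).$$

Since $D\succeq Q$, we have $\|Qy_T\|\le\sqrt{T\Sigma_T}+\frac12\sqrt V$. Also $\|v_1\|\le\sqrt V$, and (6) gives $\|v_{T+1}\|\le3\sqrt V$. Proposition A.4 and $\|Qu\|^2\ge1-\rho$ now imply

$$|\langle u,\delta\rangle|\lesssim\sqrt{\frac{T\Delta}{(1-\rho)L}} .$$

The decreases $\Delta$ of all rounds are nonnegative and sum to at most $\mu/2$. By Cauchy–Schwarz,

$$|\langle u,x^n-x^0\rangle|\lesssim\sqrt{\frac{nT}{(1-\rho)\kappa}}.$$

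Halving the gap requires the left side to be at least $1-1/\sqrt2$. ∎

## B Limitations

We study SGDM and SGD, the pair analyzed by Zmushko et al. Their experiments use AdamW and signSGD on nonconvex losses, which our results do not cover. Our lower bounds concern Algorithm 1 with constant parameters in the stated step-size range, and they do not apply to every method with the same memory. The two sides of Theorem 4.3 can differ when the spectrum drops sharply near index $r$. We resolve that case only for two-level spectra in high dimension. The numerical constants have not been optimized.
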